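# Entropy-MCMC at Every Coupling Strength: Sharp Wasserstein Bounds and Multimodal Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-MCMC runs stochastic gradient Langevin dynamics on a model parameter and a guiding variable, tied together by a Gaussian coupling of variance $\eta$. Its convergence theorem assumes an $m$-strongly convex, $M$-smooth loss and requires $m\le 1/\eta\le M$. Recent first-order bounds for Langevin algorithms apply to every $\eta$, but deteriorate at both ends of its range. We show that most of this deterioration does not occur. For every $\eta>0$, dimension $d\ge2$, gradient variance $\sigma^2$ and step size $\alpha\le 1/(M+2/\eta)$, the worst-case 2-Wasserstein bias equals
$$\alpha M\sqrt{d/m}+\alpha\sqrt{d/\eta}+\sigma\sqrt{\alpha/m}$$
up to universal constants. For the two marginals, which are what prediction uses, the upper bound holds without the middle term and is independent of $\eta$. We also find the exact contraction rate, correcting the published one. Finally, we extend the bounds to multimodal posteriors, uniformly as $\eta\to0$.

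## 1 Introduction

Posteriors in Bayesian deep learning have many modes, and flat modes tend to generalize better. To steer a sampler toward them, Li and Zhang (2024) introduced Entropy-MCMC (EMCMC). It pairs the parameter $\theta$ with a guiding variable $\theta_a$, whose target is the posterior smoothed at variance $\eta$. Their main theorem bounds the sampling bias by a multiple of $\sqrt\alpha$, for strongly convex losses and a bounded window of $\eta$. They leave non-log-concave posteriors open.

The analysis of Langevin algorithms has since advanced, and the discretization bias is now known to be of order $\alpha$ (Pedrotti and Whalley, 2026; Paulin and Whalley, 2026b). These results see EMCMC only through the extreme eigenvalues of its Hessian. The largest grows like $1/\eta$ when $\eta$ is small, and the smallest decays like $1/\eta$ when $\eta$ is large. When $\alpha$ is comparable to $\eta$, the resulting bound is at least as large as the spread of the posterior itself.

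In this paper, we use the structure of the coupling. Discretizing the coupling term changes $\eta$ by about $\alpha$, and a change of $\eta$ leaves the law of $\theta$ untouched. We turn this observation into a proof by building an exact Gibbs chain that follows the EMCMC recursion with errors that do not involve $\eta$. The contributions are:

- We prove a convergence bound for the unmodified algorithm for every $\eta>0$, under the original assumptions on the loss and the noise. It improves on the best general bounds by factors that are unbounded as $\eta\to0$ and as $\eta\to\infty$. Inside the original window, it gains up to $\sqrt{M/m}$ in the discretization term when the Hessian varies little (Theorem 1).
- We prove lower bounds that match in $\alpha,\eta,m,M,d$ and $\sigma$ simultaneously (Theorem 2).
- We prove a 2-Wasserstein bound for losses that are convex only at large distances, with constants independent of $d$ and uniform as $\eta\to0$ (Theorem 3).

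## 2 Related Works

**Flatness-aware sampling.** Local entropy was used for optimization by Chaudhari et al. (2019), through a nested Markov chain. EMCMC replaces that chain by a joint distribution. Mohanty et al. (2025) adapted the method to discrete spaces.

**Bias of Langevin algorithms.** Li and Zhang rely on the order-$\sqrt\alpha$ bound of Dalalyan and Karagulyan (2019). For a $\lambda$-strongly convex, $L$-smooth energy on $\mathbb R^n$, Pedrotti and Whalley (2026) proved the exact-gradient bias bound $6\alpha L\sqrt{n/\lambda}$. Paulin and Whalley (2026b) added stochastic gradients, and showed with spiked noise that order $\sqrt\alpha$ is unavoidable under a variance bound alone. Xiong and Rao (2026) treated sub-Gaussian noise.

The papers of Pedrotti and Whalley and of Paulin and Whalley are closest to ours. From the first we take the idea of splitting the local error into a telescoping part and a martingale part, and the accompanying energy estimate. From the second we take the treatment of gradient noise and the spike example. Chen, Pedrotti and Whalley (2026) also separate a constant matrix from the Hessian and subtract a linear response, in their study of ridge-separable models. Our reference process is a Gibbs chain for a modified target. It is a version of the auxiliary and proximal samplers of Titsias and Papaspiliopoulos (2018) and Lee et al. (2021).

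**Beyond log-concavity.** Eberle and Majka (2019) and Majka et al. (2020) analyze Euler schemes by reflection couplings and concave distances, which we also use. Li and Wang (2025) obtain first-order bounds under additional smoothness and a warm start. Wasserstein contraction for the continuous diffusion without global dissipativity is studied in arXiv:2612.47142. General discretization bounds involve the smoothness constant of the whole energy, which for EMCMC is at least $1/\eta$.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For a law $\mu$ of $x=(\theta,\theta_a)\in\mathbb R^{2d}$, the marginals are $\mu^\theta$ and $\mu^{a}$. Initial laws have finite second moments.

**Entropy-MCMC.** The posterior is $\pi\propto e^{-f}$ on $\mathbb R^d$. The joint target is $\pi_{\rm joint}\propto e^{-U}$, where
$$U(x)=f(\theta)+\frac{|\theta-\theta_a|^2}{2\eta}.$$
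Its marginals are $\pi$ and $\pi_{\rm flat}=\pi*\mathcal N(0,\eta I)$. The algorithm is
$$X_{k+1}=X_k-\alpha\nabla U(X_k)-\alpha(\zeta_k,0)+\sqrt{2\alpha}\,\epsilon_k. \tag{1}$$
Here $\zeta_k$ is the error of a stochastic gradient of $f$ computed from a fresh mini-batch, and $\epsilon_k$ is an independent standard Gaussian vector. Let $\mu_K$ be the law of $X_K$, and let $P$ be the Markov kernel of (1) with exact gradients.

**The original bound.** For $m\le1/\eta\le M$ and $\alpha\le2/(m+M)$, Theorem 1 of Li and Zhang (2024) states
$$\mathcal W_2(\mu_K,\pi_{\rm joint})\le(1-\alpha m)^KW_0+1.65\frac Mm\sqrt{2\alpha d}+\frac{\sigma^2\sqrt{2\alpha d}}{1.65M+\sigma\sqrt m}. \tag{2}$$
Throughout, $W_0=\mathcal W_2(\mu_0,\pi_{\rm joint})$.

## 4 Shadowing Entropy-MCMC

Section 4.1 identifies the distribution that EMCMC follows most closely. Section 4.2 gives an exact sampler for that distribution which almost obeys (1).

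### 4.1 From the Step Size to a Wider Coupling

Fix a symmetric matrix $H\succeq0$, and put $g(\theta)=f(\theta)-\frac12\theta^\top H\theta$ and $V(x)=g(\theta)$. Then
$$U(x)=\tfrac12x^\top Ax+V(x),\qquad A=\begin{pmatrix}H+I/\eta&-I/\eta\\-I/\eta&I/\eta\end{pmatrix}.$$
Suppose $\alpha A\preceq I$, and define the commuting matrices
$$R=I-\alpha A,\qquad S=\alpha(I+R)^{-1},\qquad A^\sharp=A-\tfrac\alpha2A^2=(I-R)(2S)^{-1}.$$
We have $0\preceq R\preceq I$ and $\frac\alpha2I\preceq S\preceq\alpha I$. If $H\succ0$, then $(A^\sharp)^{-1}=A^{-1}+S$. The modified target is
$$\pi^\sharp(x)\propto\exp\{-V(x)-\tfrac12x^\top A^\sharp x\}.$$

For $H=0$, this is exactly $\pi_{\rm joint}$ with $\eta$ replaced by $\eta^2/(\eta-\alpha)\in[\eta,\eta+2\alpha]$. Such a widening affects the marginals much less than the joint law.

**Lemma 1.** *Suppose $\|\nabla^2f\|\le M$ and $\pi$ has a finite second moment. Let $\eta I\preceq\Gamma\preceq(\eta+2\alpha)I$. Let $\pi_\Gamma$ be the law of $(\theta,\theta+\Gamma^{1/2}Z)$, with $\theta\sim\pi$ and $Z\sim\mathcal N(0,I)$ independent. Then*
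$$\mathcal W_2(\pi_\Gamma,\pi_{\rm joint})\le\alpha\sqrt{d/\eta},\qquad \pi_\Gamma^\theta=\pi,\qquad \mathcal W_2(\pi_\Gamma^a,\pi_{\rm flat})\le\alpha\sqrt{Md}.$$

### 4.2 An Exact Chain That Follows the Algorithm

With exact gradients, (1) reads $X_{k+1}=RX_k-\alpha\nabla V(X_k)+\sqrt{2\alpha}\epsilon_k$. The next lemma reproduces this recursion with errors that do not depend on the size of $A$.

**Lemma 2.** *Suppose $\alpha A\preceq I$, $\|\nabla^2g\|\le\beta$, and $\pi^\sharp$ is a probability measure with a finite second moment. Suppose also that $g$ is convex or $\alpha\beta\le1/4$. Then there are a filtration $(\mathcal F_k)$, adapted processes $x_k,Y_k$, and $\mathcal F_{k+1}$-measurable vectors $\epsilon_k,e_k$ such that*
$$Y_{k+1}=RY_k-\alpha\nabla V(x_k)+\sqrt{2\alpha}\,\epsilon_k+e_k \tag{3}$$
*and, for every $k$:*

1. *$x_k\sim\pi^\sharp$, and $\epsilon_k$ is standard Gaussian and independent of $\mathcal F_k$.*
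2. *$D_k=Y_k-x_k$ satisfies $\|D_k\|_2\le3\alpha\|\nabla V(x_0)\|_2$.*
3. *$\mathbb E[e_k\mid\mathcal F_k]=0$ and $\|e_k\|_2^2\le64\alpha^3\beta^2d$.*
4. *The $\theta_a$-block of $e_k$ has norm at most $(\alpha/\eta)|e_k|$.*

## 5 Theoretical Analysis

We begin with the two assumptions of Li and Zhang (2024).

**Assumption 1.** $f\in C^2$ and $mI\preceq\nabla^2f\preceq MI$, with $m>0$.

**Assumption 2.** At every $\theta$, the gradient error satisfies $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^2\le\sigma^2$.

Two further quantities refine the bounds without restricting their scope. Choose any $H\succeq mI$ and $\beta\in[0,M-m]$ such that $H\preceq\nabla^2f\preceq H+\beta I$ everywhere. The choice $H=mI$, $\beta=M-m$ always works. Let $\sigma_4^4=\sup_\theta\mathbb E|\zeta|^4$, which may be infinite. Set
$$\Lambda=\sqrt{\frac{M(m+\beta)}m}\in\Big[\sqrt M,\frac M{\sqrt m}\Big],\qquad \mathcal E=\min\Big\{\sigma\sqrt{\frac{2\alpha}m},\ \frac{\alpha\sigma_4^2}{2\sqrt m}\Big\}.$$

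**Lemma 3.** *Under Assumption 1, $\lambda I\preceq\nabla^2U\preceq(M+2/\eta)I$, where*
$$\lambda=\frac m2+\frac1\eta-\sqrt{\frac{m^2}4+\frac1{\eta^2}},\qquad \frac m{2+\eta m}\le\lambda\le\min\Big\{\frac m2,\frac1\eta\Big\}.$$
*The lower bound on $\nabla^2U$ is attained when $f=m|\theta|^2/2$.*

Lemma 2 of Li and Zhang asserts that $U$ is $m$-strongly convex. Its proof uses a row reduction, which does not preserve eigenvalues. As Theorem 2 shows, the factor $(1-\alpha m)^K$ in (2) must be replaced by $(1-\alpha\lambda)^K$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta>0$ be arbitrary and let $\alpha\le1/(M+2/\eta)$. For every $K\ge0$,*
$$\mathcal W_2(\mu_K,\pi_{\rm joint})\le(1-\alpha\lambda)^KW_0+40\,\alpha\Lambda\sqrt d+2\alpha\sqrt{d/\eta}+\mathcal E.$$
*Moreover, $\mathcal W_2(\mu_K^\theta,\pi)$ and $\mathcal W_2(\mu_K^a,\pi_{\rm flat})$ are both at most*
$$(1-\alpha\lambda)^K\big(W_0+\alpha\sqrt{d/\eta}\big)+40\,\alpha\Lambda\sqrt d+\mathcal E.$$

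For comparison, apply the theorem of Pedrotti and Whalley (2026) to $U$ with the constants of Lemma 3. The table gives the discretization bias divided by $\alpha\sqrt d$, up to universal constants.

| Coupling | General bound | Theorem 1, joint law | Theorem 1, marginals |
|---|---|---|---|
| $\eta\le1/M$ | $1/(\eta\sqrt m)$ | $\Lambda+1/\sqrt\eta$ | $\Lambda$ |
| $1/M\le\eta\le1/m$ | $M/\sqrt m$ | $\Lambda$ | $\Lambda$ |
| $\eta\ge1/m$ | $M\sqrt\eta$ | $\Lambda$ | $\Lambda$ |

The noise term of Paulin and Whalley (2026b), applied to $U$, has the form of $\mathcal E$ with $\lambda$ in place of $m$. For $\eta\ge1/m$, it is larger by a factor of order $\sqrt{\eta m}$.

The gain carries over to iteration counts. Take exact gradients, $\eta\le1/m$, $\kappa=M/m$ and $\varepsilon\le1$. With $\alpha=\min\{(M+2/\eta)^{-1},\varepsilon/(80M\sqrt d)\}$, both marginals reach accuracy $\varepsilon/\sqrt m$ in
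$$\widetilde O\Big(\frac1{\eta m}+\frac{\kappa\sqrt d}\varepsilon\Big)\quad\text{steps, in place of}\quad\widetilde O\Big(\Big(\frac1{\eta m}+\kappa\Big)\frac{\sqrt d}\varepsilon\Big).$$
This saves a factor of order $\sqrt d/\varepsilon$ once $\eta\le\varepsilon/(M\sqrt d)$.

In the middle row with $\beta$ comparable to $M$, Theorem 1 and the general bound have the same order. The next theorem shows that no improvement is possible there, or in any other regime, in terms of the parameters of Assumptions 1 and 2.

**Theorem 2.** *Fix $d\ge2$, $0<m\le M$, $\eta>0$, $\sigma\ge0$ and $\alpha\le1/(M+2/\eta)$. Take suprema over all losses and gradient errors satisfying Assumptions 1 and 2. Then, with universal implied constants,*
$$\sup\ \limsup_{K\to\infty}\mathcal W_2(\mu_K,\pi_{\rm joint})\asymp\alpha M\sqrt{d/m}+\alpha\sqrt{d/\eta}+\sigma\sqrt{\alpha/m},$$
$$\sup\ \limsup_{K\to\infty}\mathcal W_2(\mu_K^\theta,\pi)\asymp\alpha M\sqrt{d/m}+\sigma\sqrt{\alpha/m}.$$
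*Furthermore, a bound $\mathcal W_2(\mu_K,\pi_{\rm joint})\le qW_0+B$, with $B<\infty$ independent of $\mu_0$, can hold on this class only if $q\ge(1-\alpha\lambda)^K$.*

Lemma 2 does not require convexity, so it also applies to the multimodal posteriors for which EMCMC was designed.

**Assumption 3.** $f\in C^2$, $\|\nabla^2f\|\le M$, and there are $m>0$ and $b\ge0$ such that, for all $\theta,\theta'$,
$$\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle\ge m|\theta-\theta'|^2-b.$$

This covers a Gaussian prior combined with any $C^2$ log-likelihood whose gradient and Hessian are bounded.

**Theorem 3.** *Under Assumptions 2 and 3, fix $\bar\eta>0$. There are $C,c>0$, depending only on $(m,M,b,\bar\eta)$, with the following property. For every $d$, $\eta\le\bar\eta$, $\alpha\le\min\{m/(4M^2),\eta/4\}$ and $K\ge0$,*
$$\mathcal W_2(\mu_K,\pi_{\rm joint})\le Ce^{-c\alpha K}W_0+C\big(\alpha\sqrt d+\alpha\sqrt{d/\eta}+\mathcal E\big).$$
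*Moreover, $\mathcal W_2(\mu_K^\theta,\pi)$ and $\mathcal W_2(\mu_K^a,\pi_{\rm flat})$ are both at most*
$$Ce^{-c\alpha K}\big(W_0+\alpha\sqrt{d/\eta}\big)+C\big(\alpha\sqrt d+\mathcal E\big).$$

No third derivative or warm start is needed. All proofs are in Appendix A.

## 6 Conclusion and Discussion

We determined the worst-case bias of Entropy-MCMC on strongly log-concave posteriors for every coupling strength. The parameter $\eta$ affects the admissible step size and the contraction rate, but not the worst-case order of the bias in $\theta$. For multimodal posteriors, the marginal bias bounds remain uniform as the coupling becomes stiff.

Some questions remain. Our step sizes stop a constant factor short of the stability limit in Theorem 1. The lower bounds do not address the finer dependence on $\beta$. The constants in Theorem 3 grow rapidly with $b$ and $\bar\eta$, and we have not optimized them.

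## Appendix A: Proof of Theorems

We use three known results.

- **(F1)** If $\gamma$ is Gaussian with identity covariance, then $\mathcal W_2^2(q,\gamma)\le\int|\nabla\log(q/\gamma)|^2\,dq$. This combines the Talagrand and log-Sobolev inequalities.
- **(F2)** If $\zeta$ is centered and independent of a standard Gaussian $\epsilon$, then the squared $\mathcal W_2$ distance between $\sqrt{2\alpha}\epsilon-\alpha\zeta$ and $\sqrt{2\alpha}\epsilon$ is at most $\alpha^3\mathbb E|\zeta|^4/8$. This is Theorem G.3 of Paulin and Whalley (2026a), in the form used in their (2026b). We need it only for the second entry of $\mathcal E$.
- **(F3)** Let $Q$ be a weakly continuous Markov kernel on $\mathbb R^n$ with densities. If $|\nabla Q\varphi|^2\le\gamma\,Q|\nabla\varphi|^2$ for all bounded Lipschitz $\varphi$, then $\mathcal W_2(\mu Q,\nu Q)\le\sqrt\gamma\,\mathcal W_2(\mu,\nu)$ (Kuwada, 2010).

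Conditional optimal couplings are chosen measurably (Villani, 2009, Corollary 5.22), using fresh independent randomness. We write $t=\alpha/\eta$. The condition $\alpha A\preceq I$ implies $t\le1/2$.

### A.1 Lemma 1

Using the same $\theta$ and $Z$ in both laws gives
$$\mathcal W_2(\pi_\Gamma,\pi_{\rm joint})\le\sqrt d\,(\sqrt{\eta+2\alpha}-\sqrt\eta)\le\alpha\sqrt{d/\eta}.$$
The second claim holds by definition.

For the third, let $\rho_s=\pi*\mathcal N(0,\eta I+s(\Gamma-\eta I))$ for $s\in[0,1]$. This curve solves the continuity equation with velocity $-\frac12(\Gamma-\eta I)\nabla\log\rho_s$. The score $\nabla\log\rho_s$ is a conditional expectation of $-\nabla f(\theta)$, so
$$\int|\nabla\log\rho_s|^2d\rho_s\le\mathbb E_\pi|\nabla f|^2=\mathbb E_\pi\operatorname{tr}\nabla^2f\le Md.$$
The velocity therefore has $L^2(\rho_s)$ norm at most $\alpha\sqrt{Md}$. The Benamou–Brenier formula gives the claim. ∎

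### A.2 Lemma 2

**Step 1: a Gibbs chain.** Draw $x_0\sim\pi^\sharp$. Given $\mathcal F_k$, draw an independent standard Gaussian $Z_k$ and set
$$y_k=R^{1/2}x_k+(2S)^{1/2}Z_k.$$
Then draw $x_{k+1}$ from the conditional law of $x_k$ given $y_k$. This preserves $\pi^\sharp$.

Since $A^\sharp+R(2S)^{-1}=(2S)^{-1}$, completing the square gives
$$x_{k+1}=R^{1/2}y_k+(2S)^{1/2}z,$$
where, given $(\mathcal F_k,Z_k)$, the vector $z$ has density
$$q(z)\propto e^{-|z|^2/2-v(z)},\qquad v(z)=V\big(R^{1/2}y_k+(2S)^{1/2}z\big).$$
Here $\|\nabla^2v\|\le2\alpha\beta$, and $\nabla^2v\succeq-\frac12I$ under either hypothesis of the lemma.

**Step 2: the vector $N=z+\nabla v(z)$ is almost Gaussian.** All expectations in this step are conditional on $(\mathcal F_k,Z_k)$. The function $v$ depends only on the projection of $z$ onto the $d$-dimensional space
$$E=S^{1/2}(\mathbb R^d\times\{0\}).$$
The component of $N$ orthogonal to $E$ is thus exactly standard Gaussian, and independent of the component in $E$. We leave it unchanged and work within $E$.

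Let $\bar z=\mathbb Ez$. Integration by parts gives $\mathbb EN=0$, that is, $\mathbb E\nabla v(z)=-\bar z$. It also gives
$$d=\mathbb E\langle z-\bar z,N\rangle=\mathbb E|z-\bar z|^2+\mathbb E\langle z-\bar z,\nabla v(z)-\nabla v(\bar z)\rangle\ge\tfrac12\mathbb E|z-\bar z|^2.$$
Consequently
$$\|\nabla v(z)+\bar z\|_2\le\|\nabla v(z)-\nabla v(\bar z)\|_2\le2\alpha\beta\sqrt{2d}.$$
The score of $q$ relative to $\mathcal N(\bar z,I)$ is $-(\nabla v+\bar z)$. By (F1), $z-\bar z$ is within $2\alpha\beta\sqrt{2d}$ of a standard Gaussian in $\mathcal W_2$.

Now $N=(z-\bar z)+(\nabla v(z)+\bar z)$. Restoring the orthogonal component, we can therefore couple $N$ with a conditionally standard Gaussian $Z_k'\in\mathbb R^{2d}$ so that
$$N-Z_k'\in E,\qquad\mathbb E|N-Z_k'|^2\le32\alpha^2\beta^2d.$$

**Step 3: the recursion.** Define
$$\sqrt{2\alpha}\,\epsilon_k=(2S)^{1/2}(R^{1/2}Z_k+Z_k'),\qquad e_k=(2S)^{1/2}(N-Z_k'),$$
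and let $\mathcal F_{k+1}$ contain everything drawn so far. Given $\mathcal F_k$, the vectors $Z_k,Z_k'$ are independent standard Gaussians. Since $2S(R+I)=2\alpha I$, claim 1 follows. Claim 3 follows from Step 2 and $2S\preceq2\alpha I$.

Also $e_k\in S(\mathbb R^d\times\{0\})$, so the second block of $(I+R)e_k$ vanishes. This says $t\,e_k^\theta+(2-t)e_k^a=0$, which gives claim 4.

Write $G_k=\nabla V(x_k)$. By the definition of $N$,
$$x_{k+1}+2SG_{k+1}=Rx_k+\sqrt{2\alpha}\,\epsilon_k+e_k.$$
Set
$$B_0=0,\qquad B_{k+1}=RB_k+(I-R)SG_k,\qquad Y_k=x_k+2SG_k-B_k.$$
The identity $2RS+(I-R)S=\alpha I$ gives (3).

In an eigenbasis of $A$, each coordinate of $B_k$ is a combination of the same coordinate of $SG_0,\dots,SG_{k-1}$, with nonnegative weights of sum at most one. The $G_j$ are identically distributed, so $\|B_k\|_2\le\|SG_0\|_2\le\alpha\|G_0\|_2$. This proves claim 2. ∎

### A.3 Lemma 3

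The Hessian of the coupling term has eigenvalues $0$ and $2/\eta$, which gives the upper bound. For the lower bound, replace $\nabla^2f$ by $mI$. The result consists of $d$ copies of
$$\begin{pmatrix}m+1/\eta&-1/\eta\\-1/\eta&1/\eta\end{pmatrix},$$
whose smaller eigenvalue is $\lambda$. This eigenvalue is at least the determinant divided by the trace, which equals $m/(2+\eta m)$. The test vectors $(1,1)$ and $(0,1)$ give $\lambda\le m/2$ and $\lambda\le1/\eta$. ∎

### A.4 Theorem 1

Translate both variables so that $f$ is minimized at $0$. Use the construction of Section 4 with the matrix $H$ of Section 5. Then $g$ is convex and $\beta$-smooth, with $\nabla g(0)=0$.

By Lemma 3 and synchronous coupling, $P$ contracts $\mathcal W_2$ by the factor $1-\alpha\lambda$. Let $\mu_\infty$ be its invariant law.

**Step 1: the modified target.** The law $\pi^\sharp$ is $\mathcal N(0,A^{-1}+S)$ reweighted by $e^{-g(\theta)}$, and
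$$A^{-1}=\begin{pmatrix}H^{-1}&H^{-1}\\H^{-1}&H^{-1}+\eta I\end{pmatrix}.$$
Writing $S_{ij}$ for the blocks of $S$, its $\theta$-marginal is
$$p^\sharp\propto e^{-g(\theta)-\theta^\top H^\sharp\theta/2},\qquad H^\sharp=(H^{-1}+S_{11})^{-1}\preceq MI. \tag{4}$$
Integration by parts under $p^\sharp$ gives $\mathbb E\langle\theta,\nabla g\rangle+\mathbb E\,\theta^\top H^\sharp\theta=d$. Both terms are nonnegative, and $|\nabla g|^2\le\beta\langle\theta,\nabla g\rangle$. Hence
$$\mathbb E_{p^\sharp}|\nabla g|^2\le\beta d,\qquad\mathbb E_{p^\sharp}|H^\sharp\theta|^2\le Md. \tag{5}$$

**Step 2: from $\mu_\infty$ to $\pi^\sharp$.** Take the processes of Lemma 2. By (5), $\|D_k\|_2\le3\alpha\sqrt{\beta d}$. Add an independent $X_0\sim\mu_\infty$ to $\mathcal F_0$, and run the exact-gradient chain $X_k$ with the same $\epsilon_k$.

Let $\Delta_k=X_k-Y_k$, and let $Q_k$ be the average of $\nabla^2V$ along the segment from $x_k$ to $X_k$. Subtracting (3) gives
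$$\Delta_{k+1}=\big(I-\alpha(A+Q_k)\big)\Delta_k-\alpha Q_kD_k-e_k. \tag{6}$$

If positive semidefinite matrices $M_i$ sum to $I$, then $|\sum M_iu_i|^2\le\sum\langle u_i,M_iu_i\rangle$ by Cauchy–Schwarz. Apply this to the matrices $I-\alpha(A+Q_k)$, $\alpha Q_k$, $\alpha A$ and the vectors $\Delta_k$, $-D_k$, $0$. The first matrix is positive semidefinite because $A+Q_k$ is an average of Hessians of $U$. Since $e_k$ is conditionally centered,
$$\|\Delta_{k+1}\|_2^2\le\|\Delta_k\|_2^2-\alpha\,\mathbb E\langle\Delta_k,A\Delta_k\rangle+(9+64)\alpha^3\beta^2d.$$

Write $\operatorname{av}c_k=\limsup_n\frac1n\sum_{k<n}c_k$. Telescoping gives
$$m\operatorname{av}\|\Delta_k^\theta\|_2^2\le\operatorname{av}\|H^{1/2}\Delta_k^\theta\|_2^2\le\operatorname{av}\mathbb E\langle\Delta_k,A\Delta_k\rangle\le73\alpha^2\beta^2d.$$
The second block of (6) is $\Delta^a_{k+1}=(1-t)\Delta_k^a+t\Delta_k^\theta-e_k^a$. By convexity and claim 4 of Lemma 2,
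$$\|\Delta^a_{k+1}\|_2^2\le(1-t)\|\Delta^a_k\|_2^2+t\|\Delta^\theta_k\|_2^2+64t^2\alpha^3\beta^2d.$$
Since $\alpha m+2t\le1$, we have $t\alpha m\le1/8$. Telescoping again gives $\operatorname{av}\|\Delta_k^a\|_2^2\le81\alpha^2\beta^2d/m$.

For every $k$, the pair $(X_k,x_k)$ couples $\mu_\infty$ with $\pi^\sharp$, and $X_k-x_k=\Delta_k+D_k$. Taking the infimum over $k$, we obtain
$$\mathcal W_2(\mu_\infty,\pi^\sharp)\le13\alpha\beta\sqrt{d/m}+3\alpha\sqrt{\beta d}\le16\alpha\Lambda\sqrt d. \tag{7}$$
Let $\mathcal W_{2,H}$ be the Wasserstein distance for the norm $|H^{1/2}\cdot|$. The same estimates give
$$\mathcal W_{2,H}(\mu_\infty^\theta,p^\sharp)\le\sqrt{73}\,\alpha\beta\sqrt d+3\alpha\sqrt{M\beta d}\le12\alpha\sqrt{M\beta d}, \tag{8}$$
which will be used for Theorem 2.

**Step 3: from $p^\sharp$ to $\pi$.** Let $\theta_s$ and $\theta_s^\sharp$ be stationary Langevin diffusions for $\pi$ and $p^\sharp$, driven by the same Brownian motion. By (4), $H-H^\sharp=HS_{11}H^\sharp$. Define
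$$F_s=\int_0^sHe^{-H(s-r)}S_{11}H^\sharp\theta_r^\sharp\,dr.$$
In an eigenbasis of $H$, each coordinate is an average with total weight at most one. Stationarity and (5) give $\|F_s\|_2\le\alpha\sqrt{Md}$.

The difference $u_s=\theta_s^\sharp-\theta_s-F_s$ solves $\dot u_s=-Hu_s-Q_s(u_s+F_s)$, where $0\preceq Q_s\preceq\beta I$ is an average of Hessians of $g$. Thus
$$\frac d{ds}|u_s|^2\le-2m|u_s|^2+\frac\beta2|F_s|^2.$$
Taking expectations and letting $s\to\infty$ yields
$$\mathcal W_2(p^\sharp,\pi)\le\alpha\sqrt{Md}\Big(1+\tfrac12\sqrt{\beta/m}\Big)\le\tfrac{\sqrt5}2\,\alpha\Lambda\sqrt d. \tag{9}$$

**Step 4: the guiding variable.** Reweighting by $e^{-g(\theta)}$ does not change the conditional law of $\theta_a$ given $\theta$. Gaussian conditioning therefore shows that, under $\pi^\sharp$,
$$\theta_a=\theta+(S_{21}-S_{11})H^\sharp\theta+\Gamma^{1/2}Z,$$
where $Z$ is an independent standard Gaussian and $\Gamma$ is a Schur complement of $A^{-1}+S$.

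Monotonicity of Schur complements gives $\Gamma\succeq\eta I$. Also $\Gamma$ is at most the covariance of $\theta_a-\theta$ under $\mathcal N(0,A^{-1}+S)$, so $\Gamma\preceq(\eta+2\alpha)I$. Finally, $\|S_{21}-S_{11}\|\le\sqrt2\alpha$. By (5) and (9),
$$\mathcal W_2(\pi^\sharp,\pi_\Gamma)\le\sqrt2\,\mathcal W_2(p^\sharp,\pi)+\sqrt2\,\alpha\sqrt{Md}\le3\alpha\Lambda\sqrt d.$$
Together with (7), this gives
$$\mathcal W_2(\mu_\infty,\pi_\Gamma)\le19\alpha\Lambda\sqrt d. \tag{10}$$

**Step 5: gradient noise.** Put $\omega=\min\{\alpha\sigma,\alpha^{3/2}\sigma_4^2/\sqrt8\}$. Run the noisy and exact chains from the same initial point. Use the same Gaussian in their $\theta_a$-updates, and couple the total noises in their $\theta$-updates optimally given the past. The difference $\xi_k$ of these noises is conditionally centered. By Assumption 2 and (F2), $\|\xi_k\|_2\le\omega$.

The difference $(u_k,w_k)$ of the two chains satisfies
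$$u_{k+1}=\big((1-t)I-\alpha\bar H_k\big)u_k+tw_k+\xi_k,\qquad w_{k+1}=(1-t)w_k+tu_k,$$
where $\bar H_k$ is an average of Hessians of $f$. The matrix in parentheses lies between $0$ and $(1-t-\alpha m)I$.

Let $r^2=\omega^2/(\alpha m)$. If $\|u_k\|_2,\|w_k\|_2\le r$, then $\|w_{k+1}\|_2\le r$ and $\|u_{k+1}\|_2^2\le(1-\alpha m)^2r^2+\omega^2\le r^2$. By induction,
$$\mathcal W_2(\mu_K,\mu_0P^K)\le\sqrt2\,r=\mathcal E.$$

**Step 6: conclusion.** Combining Step 5, contraction toward $\mu_\infty$, and (10),
$$\mathcal W_2(\mu_K,\pi_\Gamma)\le(1-\alpha\lambda)^K\mathcal W_2(\mu_0,\pi_\Gamma)+38\alpha\Lambda\sqrt d+\mathcal E.$$
All three bounds now follow from Lemma 1 and $\sqrt M\le\Lambda$. ∎

### A.5 Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds it suffices to attain each term separately. In the first three parts, take $f=m|\theta|^2/2$ and $H=mI$, so that $g=0$.

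**The contraction factor.** Use exact gradients. Let $\mu_0$ be $\pi_{\rm joint}$ translated by a $\lambda$-eigenvector of $A$ of length $r$. Then $W_0=r$, and comparing means gives $\mathcal W_2(\mu_K,\pi_{\rm joint})\ge(1-\alpha\lambda)^Kr$. Let $r\to\infty$.

**The coupling term.** With exact gradients, $\mu_\infty=\mathcal N(0,A^{-1}+S)$. Each coordinate of $\theta_a-\theta$ has variance at least $\eta+\alpha$, compared with $\eta$ under $\pi_{\rm joint}$. The function $|\theta_a-\theta|$ is $\sqrt2$-Lipschitz and $\alpha\le\eta/2$. Comparing its $L^2$ norms gives
$$\mathcal W_2(\mu_\infty,\pi_{\rm joint})\ge\sqrt{d/2}\,(\sqrt{\eta+\alpha}-\sqrt\eta)\ge\tfrac14\alpha\sqrt{d/\eta}.$$
Likewise, each coordinate of $\theta$ has variance at least $1/m+\alpha/2$, so
$$\mathcal W_2(\mu_\infty^\theta,\pi)\ge\tfrac15\alpha\sqrt{md}. \tag{11}$$

**The noise term.** We adapt the spikes of Paulin and Whalley (2026b). Let the errors be independent and supported on the first coordinate. They equal $\pm\sigma/\sqrt p$ with probability $p/2$ each, and $0$ otherwise.

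The chain converges in $\mathcal W_2$. In the limit, $\theta_1=G+J_p$, where $G$ is a centered Gaussian independent of $J_p=-\alpha\sum_{j\ge0}c_j\zeta_j$, and $c_j\ge0$ is the top-left entry of $R^j$. Thus $\mathbb EJ_p^2=s^2:=\alpha^2\sigma^2\sum_jc_j^2$ does not depend on $p$, while $\mathbb E|J_p|\to0$ as $p\to0$.

The function $\phi_r(u)=(|u|-r)_+$ is 1-Lipschitz. Its square is convex and at least $u^2-2r|u|$. By Jensen's inequality,
$$\mathbb E\phi_r(G+J_p)^2\ge\mathbb E\phi_r(J_p)^2\ge s^2-2r\,\mathbb E|J_p|.$$
The limiting error in $\theta$ is at least $\|\phi_r(G+J_p)\|_2-\|\phi_r(\theta_1)\|_{L^2(\pi)}$. Letting $p\to0$ and then $r\to\infty$ shows that its supremum is at least $s$.

It remains to bound $s$.

- If $\eta m\ge1$, then $c_j\ge(1-\alpha m-t)^j$, because $R$ has nonnegative entries. Hence $\sum c_j^2\ge1/(4\alpha m)$.
- If $\eta m\le1$, the $\lambda$-eigenvector of the matrix in A.3 is $(1-\eta\lambda,1)$, with $\eta\lambda\le1/2$. Hence $c_j\ge\frac15(1-\alpha\lambda)^j$ and $\sum c_j^2\ge1/(25\alpha m)$.

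In both cases, $s\ge\frac15\sigma\sqrt{\alpha/m}$.

**The curvature term.** If $M\le4m$, (11) suffices. Suppose $M>4m$, use exact gradients, and first let $d=2$. Put $H=\operatorname{diag}(m,M/2)$ and $w=(u,v)=H^{1/2}\theta$. For a universal $\delta\in(0,1/2]$ to be chosen, define
$$f(\theta)=\tfrac12|w|^2+\delta\,\Omega(w),\qquad\Omega(w)=\tfrac12|w|^2+\sin u\cos v-u.$$
We have $\Omega(0)=0$, $\nabla\Omega(0)=0$ and $0\preceq\nabla^2\Omega\preceq2I$. So Assumption 1 holds, and we may take $\beta=\delta M$.

The mean of $\nabla f$ vanishes under $\pi$. It also vanishes under $\mu_\infty$, as one sees by adding the two blocks of (1) and taking stationary expectations. With $\psi=\cos u\cos v$, both laws therefore satisfy
$$(1+\delta)\,\mathbb Eu=\delta\,(1-\mathbb E\psi). \tag{12}$$

For $s\in[0,1]^2$, let $\Phi(\delta,s)$ be the mean of $\psi$ under $\mathcal N(0,\operatorname{diag}(1+s_1,1+s_2))$ reweighted by $e^{-\delta\Omega}$. Then $\mathbb E_\pi\psi=\Phi(\delta,0)$. Since $H$ is diagonal, so is $S_{11}$. By (4), $\mathbb E_{p^\sharp}\psi=\Phi(\delta,s)$ for some $s\in[0,1]^2$ with $s_2\ge\alpha M/4$.

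At $\delta=0$ we have $\Phi(0,s)=e^{-1-(s_1+s_2)/2}$, whose partial derivatives in $s$ are at most $-e^{-2}/2$. Since $\Omega\ge0$, dominated convergence shows that $\partial_{s_i}\Phi$ is continuous on $[0,\frac12]\times[0,1]^2$. We can thus fix a universal $\delta>0$ such that $\partial_{s_i}\Phi(\delta,\cdot)\le-1/20$ for $i=1,2$ and $12\sqrt{2\delta}\le1/160$. Then
$$\mathbb E_\pi\psi-\mathbb E_{p^\sharp}\psi\ge\alpha M/80.$$

The function $\psi$ is 1-Lipschitz in $w$. By (8),
$$|\mathbb E_{\mu_\infty}\psi-\mathbb E_{p^\sharp}\psi|\le12\sqrt{2\delta}\,\alpha M\le\alpha M/160.$$
Substituting in (12), and using $\theta_1=u/\sqrt m$, gives
$$|\mathbb E_{\mu_\infty}\theta_1-\mathbb E_\pi\theta_1|\ge\frac{\delta\,\alpha M}{240\sqrt m}.$$

For general $d$, take $\lfloor d/2\rfloor$ independent copies, with one extra quadratic coordinate if $d$ is odd. The lower bound on the distance between the means is multiplied by $\sqrt{\lfloor d/2\rfloor}$, and that distance is at most $\mathcal W_2$. ∎

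### A.6 Theorem 3

In this proof, $C$ and $c$ depend only on $(m,M,b,\bar\eta)$ and may change from line to line. Take $H=0$, so that $g=f$, $\beta=M$, and $\pi^\sharp=\pi_\Gamma$ with $\Gamma=\frac{\eta^2}{\eta-\alpha}I$. Assumption 3 forces $m\le M$, so $\alpha M\le1/4$ and $\alpha(M+2/\eta)\le1$. It also gives $\pi$ Gaussian tails. Hence Lemmas 1 and 2 apply.

Steps 1–4 show that
$$\mathcal W_2(\mu P^n,\nu P^n)\le Ce^{-c\alpha n}\,\mathcal W_2(\mu,\nu). \tag{13}$$

**Step 1: the drift map.** The map $T(x)=x-\alpha\nabla U(x)$ is $(1+\alpha M)$-Lipschitz, because its Jacobian lies between $0$ and $(1+\alpha M)I$.

Let $\Delta=x-y$, $r=|\Delta|$, $v=\nabla V(x)-\nabla V(y)$ and $\bar\lambda=m/(2+\bar\eta m)$. Since $\alpha A\preceq I$,
$$|R\Delta|^2\le r^2-\alpha\langle\Delta,A\Delta\rangle,\qquad2\alpha^2\langle A\Delta,v\rangle\le\tfrac\alpha2\langle\Delta,A\Delta\rangle+2\alpha^2|v|^2.$$
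Expanding $|R\Delta-\alpha v|^2$ and using Assumption 3,
$$\begin{aligned}|T(x)-T(y)|^2&\le r^2-\tfrac\alpha2\langle\Delta,A\Delta\rangle-(2\alpha m-3\alpha^2M^2)|\Delta^\theta|^2+2\alpha b\\&\le(1-\alpha\bar\lambda/2)\,r^2+2\alpha b.\end{aligned}$$
The last line uses $\alpha\le m/(4M^2)$ and the matrix bound in A.3. In particular, $|T(x)-T(y)|\le(1-\alpha\bar\lambda/8)r$ whenever $r\ge r_0:=\sqrt{8b/\bar\lambda}$.

**Step 2: decay in $\mathcal W_1$.** Generate the two Gaussian increments by Brownian motions started at $T(x)$ and $T(y)$, coupled by reflection until they meet. Let $\rho=|T(x)-T(y)|$. The new distance $r'$ is the endpoint of a one-dimensional Brownian motion of total variance $8\alpha$, started at $\rho$ and absorbed at zero. Hence $\mathbb Er'=\rho$.

Let $\chi(r)=\operatorname{erf}(\sqrt M\,r)$. This function is odd, so absorption does not change its expectation. Using $\rho\le(1+\alpha M)r$, $\alpha M\le1/4$, and concavity on $[0,\infty)$,
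$$\mathbb E\chi(r')=\chi\Big(\frac\rho{\sqrt{1+16\alpha M}}\Big)\le\chi\big((1-\alpha M)r\big)\le\chi(r)-\alpha Mr\chi'(r).$$
Put $\Psi(r)=r+2\chi(r)/\chi'(r_0)$, so that $r\le\Psi(r)\le(1+2e^{Mr_0^2})r$. The increment $\mathbb E\Psi(r')-\Psi(r)$ is at most $-\alpha Mr$ for $r\le r_0$, and at most $-\alpha\bar\lambda r/8$ for $r\ge r_0$. Thus $\mathbb E\Psi(r')\le(1-c\alpha)\Psi(r)$, and
$$\mathcal W_1(\delta_xP^n,\delta_yP^n)\le Ce^{-c\alpha n}|x-y|. \tag{14}$$

**Step 3: likelihood ratios.** We use a standard shifted coupling (see, e.g., Altschuler and Chewi, 2023). Let $n_0=\lceil1/(\alpha M)\rceil$ and $r=|x-y|\le1$. Let $X_k$ be the exact chain from $x$. Set $X_0'=y$ and, for $k<n_0$,
$$X'_{k+1}=T(X_k')+\sqrt{2\alpha}\,(\epsilon_k+h_k),\qquad h_k=\frac{T(X_k)-T(X_k')}{\sqrt{2\alpha}\,(n_0-k)}.$$
By induction, $|X_k-X'_k|\le(1+\alpha M)^k(1-k/n_0)r$. So $X'_{n_0}=X_{n_0}$ and $|h_k|\le e^2r/(n_0\sqrt{2\alpha})$, which gives $\sum_k|h_k|^2\le Cr^2$ surely.

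After reweighting by
$$\mathcal Z=\exp\Big(-\sum_k\langle h_k,\epsilon_k\rangle-\tfrac12\sum_k|h_k|^2\Big),$$
the process $X'$ is the exact chain from $y$. The martingale in the exponent is sub-Gaussian with variance proxy $Cr^2$, so $\|\log\mathcal Z\|_8\le Cr$ and $\|\mathcal Z\|_8\le C$. Since $|\mathcal Z-1|\le(1+\mathcal Z)|\log\mathcal Z|$, we get $\|\mathcal Z-1\|_4\le Cr$.

For $n\ge n_0$, the density $L_n$ of $\delta_yP^n$ relative to $\delta_xP^n$ is $\mathbb E[\mathcal Z\mid X_n]$. Hence $\|L_n-1\|_4\le Cr$, with norms taken under $\delta_xP^n$. In particular, $x\mapsto\delta_xP^{n_0}$ is $C$-Lipschitz in total variation. Applying (14) to the first $n-n_0$ steps gives $\|L_n-1\|_1\le Ce^{-c\alpha n}r$. By interpolation,
$$\|L_n-1\|_2\le\|L_n-1\|_1^{1/3}\|L_n-1\|_4^{2/3}\le Ce^{-c\alpha n}r.$$
Apply Cauchy–Schwarz and let $y\to x$. For bounded Lipschitz $\varphi$ and $n\ge n_0$, we obtain
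$$|\nabla P^n\varphi(x)|^2\le Ce^{-c\alpha n}\operatorname{Var}_{\delta_xP^n}(\varphi). \tag{15}$$

**Step 4: decay in $\mathcal W_2$.** Let $\gamma_n$ be the least constant such that $|\nabla P^n\varphi|^2\le\gamma_nP^n|\nabla\varphi|^2$ for all bounded Lipschitz $\varphi$. By Step 1, $\gamma_n\le(1+\alpha M)^{2n}$. Put $s_n=2\alpha\sum_{i<n}\gamma_i$, so that $s_{n_0}\le C$.

Decompose the variance over the $n$ steps and apply the Gaussian Poincaré inequality to each:
$$\operatorname{Var}_{\delta_xP^n}(\varphi)\le2\alpha\sum_{i<n}P^{n-i}|\nabla P^i\varphi|^2(x)\le s_n\,P^n|\nabla\varphi|^2(x).$$
By (15), $\gamma_n\le Ce^{-c\alpha n}s_n$ for $n\ge n_0$. Hence $s_{n+1}\le(1+C\alpha e^{-c\alpha n})s_n$. Since $\sum_n\alpha e^{-c\alpha n}\le C$, we get $\sup_ns_n\le C$. Therefore $\gamma_n\le Ce^{-c\alpha n}$ for all $n$, and (F3) gives (13).

**Step 5: conclusion.** Choose $n_1$ with $\alpha n_1\le C$ such that the factor in (13) is at most $1/2$ at $n=n_1$.

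Take the processes of Lemma 2, and run the exact chain from $X_0=x_0$ with the same $\epsilon_k$. Since $\mathbb E_\pi|\nabla f|^2\le Md$, we have $\|D_k\|_2\le3\alpha\sqrt{Md}$. Identity (6) still holds, now with $\Delta_0=-D_0$, $\|Q_k\|\le M$ and $\|I-\alpha(A+Q_k)\|\le1+\alpha M$. Thus
$$\begin{aligned}\|\Delta_{k+1}\|_2^2&\le\big((1+\alpha M)\|\Delta_k\|_2+\alpha M\|D_k\|_2\big)^2+64\alpha^3M^2d\\&\le(1+C\alpha)\|\Delta_k\|_2^2+C\alpha^3d.\end{aligned}$$
It follows that $\mathcal W_2(\pi^\sharp P^j,\pi^\sharp)\le C\alpha\sqrt d$ for $j\le n_1$.

Next, couple the noisy and exact chains as in Step 5 of A.4, starting at time $k$. In each step, their mean square distance is multiplied by at most $(1+\alpha M)^2$ and increased by at most $\omega^2$. Hence $\mathcal W_2(\mu_{k+j},\mu_kP^j)\le C\omega/\sqrt\alpha\le C\mathcal E$ for $j\le n_1$.

Let $w_k=\mathcal W_2(\mu_k,\pi^\sharp)$. The triangle inequality and (13) give
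$$w_{k+n_1}\le\tfrac12w_k+C(\alpha\sqrt d+\mathcal E),\qquad w_{k+j}\le Cw_k+C(\alpha\sqrt d+\mathcal E)\quad(j\le n_1).$$
Iterating yields $w_K\le Ce^{-c\alpha K}w_0+C(\alpha\sqrt d+\mathcal E)$. Since $\pi^\sharp=\pi_\Gamma$, Lemma 1 gives all three bounds. ∎
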